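\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LNS}{\mathit{LNS}}

\title{A Short Proof of the Impossibility Result\\
on Strengthening ``Learn New Secrets''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic gossip, agents pass on both secrets and telephone numbers when they
call each other. The protocol ``Learn New Secrets'' ($\LNS$) lets an agent call
anyone whose number she has and whose secret she lacks. Van Ditmarsch,
Gattinger, Kuijer and Pardo found a network of six agents on which $\LNS$ can
spread all secrets, yet every epistemic and symmetric strengthening of $\LNS$
has a failing execution, even with a global clock and common knowledge of the
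network. Their proof examines the possible first and second calls one by one.
We replace this analysis by a single extremal argument. Our proof is
self-contained, and it gives such a network for every number $n\geq 6$ of agents.
\end{abstract}

\section{Introduction}

In the \emph{gossip problem}, each member of a group holds a secret, and the
group wants everyone to learn all secrets through one-to-one telephone
calls~\cite{survey}. In \emph{dynamic} gossip~\cite{dynamic} a call also
transfers telephone numbers, so the network grows as it is used. There is no
central planner: a protocol says which calls are permitted, and any permitted
call may be the next one.

Under the protocol ``Learn New Secrets'' ($\LNS$), an agent may call exactly
those agents whose number she knows and whose secret she does not. Every
execution stops, but it may stop too early. The networks on which all
executions succeed, and those on which some execution succeeds, were
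characterized in~\cite{dynamic}. For an example that separates the two classes,
let $a$ know the number of $b$, and let $b$ know the number of $c$. The calls
$ab;bc;ac$ spread all secrets. After $bc;ab$, however, no call is permitted and
$c$ lacks the secret of $a$.

Here it would have been enough to forbid $bc$ as the first call. Van Ditmarsch,
Gattinger, Kuijer and Pardo~\cite{source} asked whether such a
\emph{strengthening} can guarantee success on all networks where $\LNS$ has a
successful execution. The new protocol must be \emph{epistemic} (callers know
which calls they may make) and \emph{symmetric} (the names of agents play no
role). Their main theorem says that this is impossible. The counterexample is
their six-agent ``candy'' graph.

\bigskip

Our contribution is a shorter proof of that theorem, in the same model and for
the same graph. The graph has a reflection, and an agent who has not yet been
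in a call cannot tell a history from its mirror image. This lets us steer any
epistemic symmetric strengthening so that a certain agent $y$ has no useful
number to pass on. Sooner or later the protocol either stops unsuccessfully, or
lets an agent who depends on $y$ call $y$ and get stranded. The argument is
indifferent to the number of agents in the middle of the graph, so we state it
for all $n\geq 6$.

Section~\ref{sec:defs} recalls the model. Section~\ref{sec:imposs} gives the
proof. Section~\ref{sec:concl} compares it with the original one and records
which ingredients come from there.

\section{Dynamic Gossip Protocols}\label{sec:defs}

All notions in this section are those of~\cite{source}.

\subsection{Gossip Graphs and Calls}

\begin{definition}[Gossip graph; call]
A \emph{gossip graph} consists of a finite set $A$ of agents and, for each
$a\in A$, sets $\{a\}\subseteq S_a\subseteq N_a\subseteq A$. Agent $a$ knows the
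secrets of the agents in $S_a$ and the numbers of those in $N_a$. The elements
of $N_a\setminus S_a$ are her \emph{pure numbers}. She is an \emph{expert} if
$S_a=A$. The graph is \emph{initial} if $S_a=\{a\}$ for all $a$.

The \emph{call} $ab$, from $a$ to $b\neq a$, is \emph{possible} if $b\in N_a$.
It replaces both $N_a$ and $N_b$ by $N_a\cup N_b$, and both $S_a$ and $S_b$ by
$S_a\cup S_b$.
\end{definition}

We write $\sigma,\tau$ for finite call sequences, $\epsilon$ for the empty one,
and $N^\sigma_a,S^\sigma_a$ for the sets of agent $a$ after $\sigma$. An agent
is \emph{absent} from $\sigma$ if she neither makes nor receives a call in it.

\subsection{Protocols and Strengthenings}

\begin{definition}[Protocol; success]
A \emph{protocol} $P$ assigns to each initial gossip graph $G$ a set $P(G)$ of
sequences of possible calls that contains $\epsilon$ and is closed under
prefixes. A sequence in $P(G)$ is \emph{terminal} if it has no proper extension
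in $P(G)$. A terminal sequence is \emph{successful} if it makes all agents
experts. The protocol is \emph{weakly successful} on $G$ if some terminal
sequence is successful, and \emph{strongly successful} on $G$ if all are.
\end{definition}

\begin{definition}[LNS; strengthening]
The set $\LNS(G)$ consists of the sequences in which every call $ab$ is made
when $b$ is a pure number of $a$. A protocol $P$ is a \emph{strengthening} of
$\LNS$ if $P(G)\subseteq\LNS(G)$ for all $G$.
\end{definition}

Each $\LNS$ call teaches the caller a secret, so $\LNS(G)$ is finite.

\subsection{Symmetric and Epistemic Protocols}

The agents have common knowledge of the initial graph and of the protocol, and
they notice when a call takes place without them.

\begin{definition}[Epistemic relation]\label{def:rel}
Given $P$, $G$ and an agent $a$, let $\sim^P_a$ be the least relation on $P(G)$
with the following properties, where the last two apply whenever both extended
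sequences lie in $P(G)$.
\begin{enumerate}
\item $\epsilon\sim^P_a\epsilon$.
\item If $\sigma\sim^P_a\tau$, $N^\sigma_b=N^\tau_b$ and
  $S^\sigma_b=S^\tau_b$, and $\kappa$ is $ab$ or $ba$, then
  $\sigma;\kappa\sim^P_a\tau;\kappa$.
\item If $\sigma\sim^P_a\tau$ and the calls $\kappa,\lambda$ do not involve
  $a$, then $\sigma;\kappa\sim^P_a\tau;\lambda$.
\end{enumerate}
\end{definition}

\begin{definition}[Symmetric; epistemic]
A protocol $P$ is \emph{symmetric} if $P(J(G))=J(P(G))$ for every $G$ and every
permutation $J$ of the agents. It is \emph{epistemic} if, for every $G$,
$\sigma;ab\in P(G)$ and $\sigma\sim^P_a\tau$ imply $\tau;ab\in P(G)$.
\end{definition}

These are the \emph{semantic} protocols of~\cite{source}. A result about all of
them also covers the \emph{syntactic} protocols of that paper, which permit a
possible call $ab$ when a formula $P_{ab}$ is true. Indeed, each syntactic
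requirement passes directly to the sets of permitted sequences. For a
strengthening, $P_{ab}$ must imply that $a$ lacks the secret of $b$, so every
permitted call is an $\LNS$ call. For symmetry, renaming by $J$ must turn
$P_{ab}$ into $P_{J(a)J(b)}$, and truth is preserved when graph, sequence and
formula are renamed together. For an epistemic protocol, the truth of $P_{ab}$
must be preserved along $\sim^P_a$, and so is the possibility of $ab$, since
$a$ has the same numbers after related sequences.

\section{The Impossibility Result}\label{sec:imposs}

\subsection{Mirroring a Call}

We use symmetry and knowledge only through the following observation.

\begin{lemma}[Mirroring]\label{lem:mirror}
Let $P$ be epistemic and symmetric, and let $J$ be a permutation with $J(G)=G$.
If $\sigma;ab\in P(G)$ and both $a$ and $J(a)$ are absent from $\sigma$, then
$\sigma;J(a)J(b)\in P(G)$.
\end{lemma}

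\begin{proof}
By symmetry, $J(\sigma);J(a)J(b)\in P(G)$. The sequences $J(\sigma)$ and
$\sigma$ lie in $P(G)$, they have equal length, and $J(a)$ is absent from both.
Clauses 1 and 3 of Definition~\ref{def:rel} give
$J(\sigma)\sim^P_{J(a)}\sigma$. The claim follows because $P$ is epistemic.
\end{proof}

\subsection{Stranding an Agent on the Candy Graph}

\begin{theorem}[{\cite[Section 4.1]{source} for $n=6$}]\label{thm:main}
For every $n\geq 6$ there is an initial gossip graph with $n$ agents on which
$\LNS$ is weakly successful, but no epistemic symmetric strengthening of $\LNS$
is strongly successful. In particular, no such strengthening is strongly
successful on all graphs.
\end{theorem}

\begin{proof}
Let $G$ have agents $p,q,x,y$ and \emph{hubs} $h_1,\dots,h_k$, where
$k=n-4\geq 2$. Apart from their own numbers, $p$ knows only that of $x$, agent
$q$ knows only that of $y$, each hub knows those of $x$ and $y$, and $x$ and
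$y$ know none. For $k=2$ this is the candy graph:
\begin{center}
\begin{tikzpicture}[>=latex]
  \node (p) at (-3.2,0) {$p$};  \node (x) at (-1.4,0) {$x$};
  \node (u) at (0,1) {$h_1$};   \node (v) at (0,-1) {$h_2$};
  \node (y) at (1.4,0) {$y$};   \node (q) at (3.2,0) {$q$};
  \foreach \s/\t in {p/x,q/y,u/x,u/y,v/x,v/y}
    \draw[->,dashed] (\s) -- (\t);
\end{tikzpicture}
\end{center}
Let $J$ exchange $p$ with $q$ and $x$ with $y$, and fix the hubs. Then $J(G)=G$.

\medskip\noindent\emph{Weak success.}
Begin with $h_1x;\dots;h_{k-1}x;px$ and then $h_ky;qy$. Now $x$ and everyone
who called $x$ have the pure number $y$, while everyone who called $y$ has the
pure number $x$. Together, $x$ and $y$ know all secrets, so the call $xy$ makes
both of them experts. Each remaining agent then calls her pure number and
becomes an expert too.

\medskip\noindent\emph{No strong success.}
Note first that
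\begin{quote}
$(\ast)$\quad a pure number of a participant after a call was a pure number of
one of the two participants before it.
\end{quote}
Hence $x$ and $y$ are the only pure numbers that ever occur, and every $\LNS$
call on $G$ goes to $x$ or to $y$.

Suppose that an epistemic symmetric strengthening $P$ of $\LNS$ is strongly
successful on $G$. Call a sequence in $P(G)$ \emph{quiet} if $p$ and $q$ are
absent from it and $y$ has no pure number after it. As $\epsilon$ is quiet and
$P(G)$ is finite, there is a longest quiet sequence $\sigma$. After $\sigma$
agent $p$ is not an expert, so $\sigma;ab\in P(G)$ for some call $ab$.

We claim that $a$ is $p$ or $q$. Otherwise, since $\sigma;ab$ is not quiet, the
call $ab$ gives $y$ a pure number, which can only be $x$. Having had no pure
number, $y$ is not the caller. So $b=y$, and by $(\ast)$ both $x$ and $y$ are
pure numbers of $a$ after $\sigma$. Thus $a$ is a hub. She is absent from
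$\sigma$, because any call would have given her the secret of $x$ or of $y$. By
Lemma~\ref{lem:mirror}, $\sigma;ax\in P(G)$. But $ax$ involves none of $p,q,y$,
so $\sigma;ax$ is a longer quiet sequence. This proves the claim.

Since $p$ and $q$ are absent from $\sigma$, the call $ab$ is $px$ or $qy$, and
by Lemma~\ref{lem:mirror} we have $\sigma;qy\in P(G)$ either way. Before the
call $qy$, the only pure number of $q$ is $y$, and $y$ has none. After it, $q$
has none by $(\ast)$. She also lacks the secret of $p$, who has not been in any
call. Now $q$ can neither call nor be called, so she never becomes an expert.
Extending $\sigma;qy$ to a terminal sequence of the finite set $P(G)$
contradicts strong success.
\end{proof}

\section{Conclusions, Comparison, and Further Research}\label{sec:concl}

\paragraph*{Conclusions}
On the candy graph, and on its versions with more hubs, every epistemic
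symmetric strengthening of $\LNS$ fails for the same reason. A longest quiet
sequence is either terminal and unsuccessful, or it can be followed by the call
$qy$, which strands $q$.

\paragraph*{Comparison}
The theorem for $n=6$ and the candy graph are due to van Ditmarsch, Gattinger,
Kuijer and Pardo~\cite{source}, whose paper builds on Chapter~6
of~\cite{thesis}. Our agents $h_1,p,x,y,q,h_2$ are their $0,1,2,3,4,5$. From
their proof we also take the use of pure numbers to show that only $x$ and $y$
are ever called, the observation that a premature call strands $p$ or $q$, and
the opening of the successful sequence. Their proof uses the reasoning of
Lemma~\ref{lem:mirror} as well, for histories that consist of one call.

The proof in~\cite{source} determines the first call up to symmetry and then
excludes each of the six possible second calls. Two of these cases, $h_1x;xy$
and $h_1x;h_2x$, need separate arguments that follow the secrets through all
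$\LNS$ continuations. What is new here is to mirror calls at an arbitrary time,
and to do so at the end of a longest quiet sequence. This removes the list of
openings and both analyses of continuations. The only kind of failure that we
have to recognize is an agent who cannot be called and has just lost her last
pure number.

Later work treats commonly known protocols with higher-order goals on complete
networks~\cite{super} and axiomatizes protocol-dependent
knowledge~\cite{complete}. We know of no proof of the impossibility result in
the literature other than the case analysis described above.

\paragraph*{Further Research}
Our successful sequence needs two hubs, and hence six agents. We have not
determined whether some other graph gives Theorem~\ref{thm:main} with fewer
agents. More generally, one may ask for a description of the graphs on which
$\LNS$ has a strongly successful epistemic symmetric strengthening, alongside
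the characterizations of weak and strong success in~\cite{dynamic}.

\end{document}
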